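# A Short Proof of the Learning Rates of Random Features for Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Bing, He and Wang (2024) derived learning rates for kernel ridge regression with random features when the sample is τ-mixing with exponentially or polynomially decaying coefficients. Their proof builds on the operator analysis of Rudi and Rosasco and on a Bernstein inequality of Blanchard and Zadorozhnyi. This paper proves their two main theorems from scratch, using one elementary inequality for averages of vectors. The key step is to split the features into two halves and to measure the Monte Carlo error of each half in the norm defined by the other. This removes the operator Bernstein inequality, and with it a factor $\log n$ in the number of features. In the exponential case, the published statement has an incorrect power of $\log n$. We prove it with the correct power and show by an example that this power cannot be lowered.

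## 1. Introduction

Random features (RFs; Rahimi & Recht, 2007) replace the $n\times n$ linear system of kernel ridge regression (KRR) by an $M\times M$ system. For independent data, Rudi & Rosasco (2017) showed that the resulting estimator, KRR-RF, can keep the minimax rate with $M\ll n$. Wang et al. (2024, Theorems 4.2 and 4.3) extended this analysis to τ-mixing data.

Much of their argument lies in imported results. In particular, the approximation error is controlled by comparing the exact and approximate kernel operators in all directions at once. The observation behind this paper is that only three directions matter, and each of them is independent of half of the features. In such a direction, the comparison is an ordinary Monte Carlo estimate.

### 1.1. Contributions

We give one proof for both theorems (Appendices A–C). It uses the original assumptions, covers the whole range of parameters, and imports no concentration inequality or result from learning theory.

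For polynomial decay, we obtain the published rate with the published regularization parameter and fewer features. For exponential decay, the published statement uses the effective sample size $n(\log n)^{-1/(2\gamma_0)}$, although equation (13) of the same paper gives $n(\log n)^{-1/\gamma_0}$. We prove the theorem with the latter. Proposition 4.4 shows that the former makes the statement false.

### 1.2. Related Works

**Random Features.** Rudi & Rosasco (2017) introduced the feature counts used here. Later analyses of independent data under source and capacity conditions (Nguyen & Mücke, 2026; Wang, 2026) keep their factor $\log n$. Closest in method are Lanthaler & Nelsen (2023), who follow Rahimi & Recht (2008) and avoid both matrix concentration and this factor. Their rate $n^{-1/2}$ corresponds to $r=1/2$, $\alpha=1$ below. Lemma B.3 is a Monte Carlo argument in their spirit, and splitting the features is what extends it to all $r$ and $\alpha$. Working with independent batches is a familiar device, for instance in the golfing scheme of Gross (2011).

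**Learning with Dependent Data.** Blanchard & Zadorozhnyi (2019) proved a Bernstein inequality for Banach-valued τ-mixing sums and applied it to kernel methods. Lemma B.1 is a Hilbert-space variant of their result. Its proof combines their interleaved subsequences with the hyperbolic cosine method of Pinelis (1994). It applies the mixing condition directly to the exponential, much as Hang & Steinwart (2017) do for scalars. The absorption argument in Appendix C.2 is standard (Caponnetto & De Vito, 2007).

## 2. Preliminaries

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be a stationary process in $\mathcal X\times[-U,U]$, where $\mathcal X\subset\mathbb R^d$ is compact and convex. Write $\rho_X$ for the law of $X_i$, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $f_\rho(x)=E[Y_i\mid X_i=x]$.

### 2.1. Kernel Ridge Regression

The kernel has the form $K(x,x')=\int_\Omega\psi(x,\omega)\psi(x',\omega)\,d\pi(\omega)$, where $\pi$ is a probability measure and $|\psi|\le\kappa$. With $\psi_\omega=\psi(\cdot,\omega)$, its integral operator on $L^2(\rho_X)$ is $L=E_\omega[\psi_\omega\otimes\psi_\omega]$.

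**Assumption 2.1** (Capacity condition)**.** For some $\alpha\in[0,1]$ and all $\lambda\in(0,1]$,
$$\mathcal N(\lambda):=\operatorname{Tr}\big(L(L+\lambda)^{-1}\big)\le c_0\lambda^{-\alpha}.$$

**Assumption 2.2** (Regularity condition)**.** For some $r\in[1/2,1]$, we have $f_\rho=L^rg_\rho$ with $\|g_\rho\|_\rho\le R$.

### 2.2. Random Feature Mapping

Draw $\omega_1,\dots,\omega_M$ from $\pi$, independently of each other and of the data, and put $\phi(x)=M^{-1/2}(\psi(x,\omega_j))_{j\le M}$. The KRR-RF estimator is
$$\widehat f_{M,\lambda}=\widehat w^\top\phi,\qquad \widehat w=\operatorname*{argmin}_{w\in\mathbb R^M}\ \frac1n\sum_{i=1}^n\big(Y_i-w^\top\phi(X_i)\big)^2+\lambda\|w\|^2 .$$

## 3. Learning with Dependent Data

**Definition 3.1.** With $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$, let
$$\tau(k)=\sup\Big\{\big\|E[g(Z_{i+k})\mid\mathcal F_i]-Eg(Z_{i+k})\big\|_\infty:\ i\ge1,\ g\text{ is 1-Lipschitz}\Big\}.$$

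The normalization of $g$ is that of Blanchard & Zadorozhnyi (2019). Wang et al. leave it implicit; without it, $\tau(k)$ would be $0$ or $\infty$. The two regimes are:

(i) **Exponential decay:** $\tau(k)\le b_0\exp(-(b_1k)^{\gamma_0})$, with $b_1,\gamma_0>0$.

(ii) **Polynomial decay:** $\tau(k)\le b_2k^{-\gamma_1}$, with $\gamma_1>0$.

## 4. Theoretical Analysis

The last assumption of Wang et al. concerns $T(\omega)=\sup_{x\in\mathcal X}\|\partial_x\psi(x,\omega)\|^2/d$.

**Assumption 4.1.** There are $a_0,a_1>0$ with $P(T(\omega)>y)\le a_0e^{-a_1y}$ for all $y>0$.

Constants, including those hidden in $\lesssim$, may depend on $U,\kappa,d,R$, on the $a_i,b_i,c_i$, and on the constants in $\lambda\asymp\lambda_n$. They do not depend on $n,M,\delta$ or on the exponents $r,\alpha,\beta,\gamma_0,\gamma_1$. How large $n$ must be may depend on $\delta$ and on the model, but not on $M$.

### 4.1. Main Results

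Put $s=1+\alpha(2r-1)$.

**Theorem 4.2.** *Let Assumptions 2.1, 2.2 and 4.1 hold, with exponential decay. Let $\delta\in(0,1)$ and*
$$\lambda\asymp\lambda_n:=\big(n(\log n)^{-1/\gamma_0}\big)^{-\frac1{2r+\alpha}},\qquad M\ge C\lambda_n^{-s}\log(2/\delta).$$
*For all sufficiently large $n$, with probability at least $1-\delta$,*
$$\|\widehat f_{M,\lambda}-f_\rho\|_\rho^2\le Cn^{-\frac{2r}{2r+\alpha}}(\log n)^{\frac{2r}{\gamma_0(2r+\alpha)}}\log(2/\delta).$$

**Theorem 4.3.** *Let Assumptions 2.1, 2.2 and 4.1 hold, with polynomial decay. Let $\delta\in(0,1)$ and*
$$\lambda\asymp\lambda_n:=n^{-\frac{2\gamma_1}{4\gamma_1r+2r+2\gamma_1\alpha+1}},\qquad M\ge C\lambda_n^{-s}\log(2/\delta).$$
*For all sufficiently large $n$, with probability at least $1-\delta$,*
$$\|\widehat f_{M,\lambda}-f_\rho\|_\rho^2\le Cn^{-\frac{4\gamma_1r}{4\gamma_1r+2r+2\gamma_1\alpha+1}}\log(2/\delta).$$

The published conditions on $M$, which contain $\log(n/\delta)$, imply ours. In the exponential case this uses $s/(2r+\alpha)\ge1/2$. The published bounds have $\log(1/\delta)$ in place of $\log(2/\delta)$. These are equivalent for $\delta\le1/2$, and the former cannot hold uniformly as $\delta\to1$, by (9) below.

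The power of $\log n$ in the published exponential bound is half of ours. No choice of $\lambda$ achieves it.

**Proposition 4.4.** *For every $\gamma_0>0$ there are $c>0$ and a model satisfying the assumptions of Theorem 4.2, with $r=1$ and $\alpha=1/6$, such that the following holds for infinitely many $n$. For each $\lambda>0$ and $M\ge\sqrt n$, with probability at least $1/64$,*
$$\|\widehat f_{M,\lambda}-f_\rho\|_\rho^2\ge c\,n^{-\frac{2r}{2r+\alpha}}(\log n)^{\frac{2r}{\gamma_0(2r+\alpha)}}(\log\log n)^{-8}.$$

### 4.2. Tighter Bounds on the Number of Random Features

**Assumption 4.5** (Compatibility condition)**.** For some $\beta\in[0,1]$ and $c_1\ge1$, we have $\|(L+\lambda)^{-1/2}\psi_\omega\|_\rho^2\le c_1\lambda^{-\beta}$ for all $\omega$ and all $\lambda\in(0,1]$.

**Corollary 4.6.** *If Assumption 4.5 also holds, the condition on $M$ in both theorems may be replaced by*
$$M\ge C\lambda_n^{-s_\beta}\log(n/\delta),\qquad s_\beta=\beta+(1+\alpha-\beta)(2r-1).$$

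This is the only result for which we cite an operator inequality. For polynomial decay it is Corollary 4.7 of Wang et al. For exponential decay it is the corrected form of their Corollary 4.6. They simplify the logarithm in $M$ by asserting $s_\beta/(2r+\alpha)\ge1/2$, which can fail, so we leave it unsimplified. Their condition implies ours whenever this ratio is at least $1/4$.

## 5. Discussions and Conclusion

### 5.1. Comparison to Wang et al. (2024)

The original proof is the only earlier one known to us. In the table, RR stands for Rudi & Rosasco (2017).

| Step | Wang et al. | This paper |
|---|---|---|
| Concentration under mixing | Cited from Blanchard & Zadorozhnyi | Proved in Lemma B.1 |
| Effective dimension of the features | RR, Proposition 10 | One trace inequality and Lemma B.1 |
| Approximation error | RR, Theorems 4 and 6, which use operator Bernstein and interpolation inequalities | Two halves and Lemma B.1 |
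| Sample error | Two separate terms, RR's Lemma 3 and the Cordes inequality | Identity (7) and Lemma B.1 |

The new proof also supplies two parts of the statements that the original argument does not reach. First, that argument bounds the unsquared error by a multiple of $\log(10/\delta)$, which gives a squared logarithm in the theorems. Second, it requires $\lambda^{1-2r}\gtrsim\log^2(10/\delta)$, which does not follow from taking $n$ large when $r=1/2$.

### 5.2. Conclusion and Future Work

Both rates follow from concentration of vector averages. Dependence enters only through the choice of one spacing $q$. Whether the polynomial rate is optimal, a question raised by Wang et al., is not addressed here.

## References

Blanchard, G. and Zadorozhnyi, O. Concentration of weakly dependent Banach-valued sums and applications to statistical learning methods. *Bernoulli*, 25(4B):3421–3458, 2019.

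Caponnetto, A. and De Vito, E. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7:331–368, 2007.

Gross, D. Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory*, 57(3):1548–1566, 2011.

Hang, H. and Steinwart, I. A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning. *The Annals of Statistics*, 45(2):708–743, 2017.

Lanthaler, S. and Nelsen, N. H. Error bounds for learning with vector-valued random features. *NeurIPS*, 2023. arXiv:2305.17170.

Minsker, S. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 127:111–119, 2017. arXiv:1112.5448.

Nguyen, M. and Mücke, N. Random features for operator-valued kernels: Bridging kernel methods and neural operators. *AISTATS*, 2026. arXiv:2603.00971.

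Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability*, 22(4):1679–1706, 1994.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NeurIPS*, 2007.

Rahimi, A. and Recht, B. Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. *NeurIPS*, 2008.

Rudi, A. and Rosasco, L. Generalization properties of learning with random features. *NeurIPS*, 2017. arXiv:1602.04474.

Wang, Caixing. On the optimality of random features under general conditions: Misspecified cases and robust learning. arXiv:2610.18333, 2026.

Wang, Chao, Bing, X., He, X., and Wang, Caixing. Towards theoretical understanding of learning large-scale dependent data via random features. *ICML*, PMLR 235:50118–50142, 2024.

# Appendix

Sections A–C contain the complete proof of Theorems 4.2 and 4.3. Section D proves Corollary 4.6, and Section E proves Proposition 4.4.

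## A. Operators and Error Decomposition

**Notation.** We drop the subscript $\rho$ and set $t=\log(17/\delta)$. Until Section C.3, we assume that $\lambda\le1$ and that, for some integer $q\ge1$ and a large constant $C_0$,
$$\frac qn\lesssim\lambda^{2r+\alpha},\qquad \tau(q)\lesssim\lambda^{r+1/2},\qquad M\ge C_0\lambda^{-s}t. \tag{1}$$
In particular, $M\ge C_0t/\lambda$.

**Operator representations.** For $J\subset\{1,\dots,M\}$, let $L_J$ be the average of $\psi_{\omega_j}\otimes\psi_{\omega_j}$ over $j\in J$. Define Hilbert norms on $L^2(\rho_X)$ by
$$|h|^2=\langle h,(L+\lambda)^{-1}h\rangle,\qquad |h|_J^2=\langle h,(L_J+\lambda)^{-1}h\rangle .$$
When $J$ is the whole set, write $L_M$ and $|h|_M$. Directly from the definitions,
$$|\psi_\omega|^2\le\kappa^2/\lambda,\qquad E|\psi_\omega|^2=\mathcal N(\lambda),\qquad \|(L_J+\lambda)^{-1}h\|\le\lambda^{-1/2}|h|_J. \tag{2}$$
Let $Sw=w^\top\phi$, so that $SS^*=L_M$ and $S^*S=\Sigma:=\int\phi\phi^\top d\rho_X$.

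**Error decomposition.** Put
$$u_M=(L_M+\lambda)^{-1}f_\rho,\qquad \bar w=S^*u_M=(\Sigma+\lambda)^{-1}S^*f_\rho,\qquad \Delta=(\Sigma+\lambda)^{1/2}(\widehat w-\bar w).$$
Since $f_\rho-S\bar w=\lambda u_M$,
$$\|\widehat f_{M,\lambda}-f_\rho\|\le\underbrace{\lambda\|u_M\|}_{\text{approximation error}}+\underbrace{\|\Delta\|}_{\text{sample error}}. \tag{3}$$

## B. Technical Lemmas

Write $P_n\xi=\frac1n\sum_{i\le n}\xi(Z_i)$ and $P\xi=E\xi(Z_1)$.

**Lemma B.1.** *Let $\xi$ be a $D$-Lipschitz map into a separable Hilbert space, with $\|\xi\|\le b$ and $P\|\xi\|^2\le\sigma^2$. With probability at least $1-2e^{-t}$,*
$$\|(P_n-P)\xi\|\le6\Big(\sigma\sqrt{qt/n}+bqt/n+D\tau(q)\Big).$$
*For i.i.d. variables in any measurable space, this holds with $q=1$, without the last term and without the Lipschitz condition.*

*Proof.* The claim is trivial if $q>n$. Otherwise center $\xi$, so that $P\xi=0$ and $\|\xi\|\le2b$, and define $\theta$ by $1/\theta=2b+\sigma\sqrt{n/(qt)}$.

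Let $\Phi(x)=\cosh\|x\|$. Its gradient has norm $\sinh\|x\|$, and its Hessian has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$. So $\Phi$ is convex, and on the unit ball around $x$ both derivatives have norm at most $3\Phi(x)$. Hence $z\mapsto\Phi(x+\theta\xi(z))$ is $3\theta D\Phi(x)$-Lipschitz, and by Taylor's formula its mean is at most $(1+2\theta^2\sigma^2)\Phi(x)$. Definition 3.1 gives
$$E\big[\Phi(x+\theta\xi(Z_{i+q}))\mid\mathcal F_i\big]\le e^a\Phi(x),\qquad a=2\theta^2\sigma^2+3\theta D\tau(q).$$
By approximation with countably valued variables, this also holds for bounded $\mathcal F_i$-measurable $x$. Under independence it holds without the term in $\tau$.

Let $G_1,\dots,G_q$ be the sums of $\xi(Z_i)$, $i\le n$, over the residue classes modulo $q$. Each has at most $2n/q$ terms, so iteration gives $E\Phi(\theta G_k)\le e^{2na/q}$. By convexity, $E\Phi(\theta nP_n\xi/q)\le e^{2na/q}$. Since $\Phi(x)\ge e^{\|x\|}/2$, Markov's inequality shows that, with probability at least $1-2e^{-t}$,
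$$\|P_n\xi\|\le\frac{qt}{n\theta}+4\theta\sigma^2+6D\tau(q).$$
Substituting $\theta$ finishes the proof. □

**Lemma B.2.** *With probability at least $1-3e^{-t}$, the map $\phi$ is $B$-Lipschitz for a constant $B$, and $\operatorname{Tr}(\Sigma(\Sigma+\lambda)^{-1})\lesssim\lambda^{-\alpha}$.*

*Proof.* As $\mathcal X$ is convex, $\operatorname{Lip}(\phi)^2\le\frac dM\sum_jT(\omega_j)$. Assumption 4.1 gives $Ee^{a_1T/2}\le1+a_0\le e^{a_0}$. By Markov's inequality, $\frac1M\sum_jT(\omega_j)\le2(1+a_0)/a_1$ except with probability $e^{-M}\le e^{-t}$.

The trace in question equals that of $G=L_M(L_M+\lambda)^{-1}$. Since $G\preceq I$ and $\lambda G\preceq L_M$,
$$\operatorname{Tr}G=\operatorname{Tr}\big(GL(L+\lambda)^{-1}\big)+\operatorname{Tr}\big(\lambda G(L+\lambda)^{-1}\big)\le\mathcal N(\lambda)+\frac1M\sum_j|\psi_{\omega_j}|^2.$$
By (2), Lemma B.1 applies to the last average with $b\lesssim\lambda^{-1}$ and $\sigma^2\lesssim\lambda^{-1-\alpha}$. As $t/M\le\lambda$, that average is at most $\mathcal N(\lambda)+C\lambda^{-\alpha/2}$. □

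**Lemma B.3.** *Let $J$ have at least $M/3$ elements, and let $h$ be independent of $(\omega_j)_{j\in J}$. Then $|h|_M\le4|h|$ with probability at least $1-2e^{-t}$.*

*Proof.* Condition on $h$ and put $g=(L+\lambda)^{-1}h$, so that $\langle g,Lg\rangle+\lambda\|g\|^2=|h|^2$. Apply Lemma B.1 to $\langle\psi_\omega,g\rangle\psi_\omega$ in $L^2(\rho_X)$, with $\sigma=\kappa|h|$ and $b=\kappa^2\lambda^{-1/2}|h|$. For $C_0$ large, it gives $\|(L-L_J)g\|\le\sqrt\lambda\,|h|$. By the resolvent identity and (2),
$$|h|_J^2-|h|^2=\big\langle(L_J+\lambda)^{-1}h,\ (L-L_J)g\big\rangle\le|h|_J\,|h|.$$
Thus $|h|_J\le2|h|$. Finally, $L_M+\lambda\succeq(L_J+\lambda)/3$, so $|h|_M\le\sqrt3\,|h|_J$. □

## C. Proofs of the Main Results

### C.1. To bound the approximation error

**Lemma C.1.** *With probability at least $1-10e^{-t}$, we have $\lambda\|u_M\|\lesssim\lambda^r$ and $\|\bar w\|\lesssim1$.*

*Proof.* Let $u=(L+\lambda)^{-1}L^rg_\rho$, so that $\|u\|\le R\lambda^{r-1}$. Since $u_M-u=(L_M+\lambda)^{-1}(L-L_M)u$, (2) gives
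$$\lambda\|u_M\|\le R\lambda^r+\sqrt\lambda\,|(L-L_M)u|_M. \tag{4}$$

We first work in the nonrandom norm $|\cdot|$. The vector $\xi(\omega)=\langle\psi_\omega,u\rangle\psi_\omega$ has mean $Lu$ and satisfies $|\xi|\lesssim\lambda^{r-3/2}$. Write $u=u'+u''$, where $u'$ is the spectral part of $u$ on the eigenvalues of $L$ that are at most $\nu=\lambda^{1-\alpha}$. Then $\langle u',Lu'\rangle\le R^2\nu^{2r-1}$ and $\|u''\|^2\le R^2\nu^{2r-2}$. By (2),
$$E|\xi|^2\le\frac{2\kappa^2}\lambda\langle u',Lu'\rangle+2\kappa^2\|u''\|^2\mathcal N(\lambda)\lesssim\lambda^{2r-1-s}. \tag{5}$$
Split $\{1,\dots,M\}$ into two halves, each with at least $M/3$ elements. For each half $J$, Lemma B.1 and (1) give
$$|(L-L_J)u|\lesssim\sqrt{\lambda^{2r-1-s}\,t/M}+\lambda^{r-3/2}\,t/M\lesssim\lambda^{r-1/2}. \tag{6}$$

The vector $(L-L_J)u$ is independent of the other half. Lemma B.3, applied with that other half, therefore turns (6) into the same bound in $|\cdot|_M$. As $(L-L_M)u$ is a convex combination of these two vectors, (4) proves the first claim.

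For the second claim, Lemma B.3 with $h=f_\rho$ gives
$$\|\bar w\|=\langle u_M,L_Mu_M\rangle^{1/2}\le|f_\rho|_M\le4|f_\rho|\le4R\max(1,\kappa).$$
We used five events, each failing with probability at most $2e^{-t}$. □

### C.2. To bound the sample error

**Lemma C.2.** *Fix features satisfying the conclusions of Lemmas B.2 and C.1. If $\lambda$ is below a threshold depending only on $t$, $\rho_X$ and the constants, then $\|\Delta\|\lesssim\lambda^r\sqrt t$ with probability at least $1-4e^{-t}$.*

*Proof.* Put $v(x)=(\Sigma+\lambda)^{-1/2}\phi(x)$ and $\eta(x,y)=y-\bar w^\top\phi(x)$. The normal equations $P_n[\phi\,(y-\phi^\top\widehat w)]=\lambda\widehat w$ and $P[\phi y]=(\Sigma+\lambda)\bar w$ give
$$\Delta=(P_n-P)\big[v\,(y-\phi^\top\widehat w)\big]=(P_n-P)[v\eta]-(P_n-P)[vv^\top]\,\Delta. \tag{7}$$
Here $\operatorname{Lip}(v)\le B\lambda^{-1/2}$ and $P\|v\|^2\lesssim\lambda^{-\alpha}$, while $\sup|\eta|$ and $\operatorname{Lip}(\eta)$ are bounded by constants.

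Fix $c\in(0,1]$. We claim that for small $\lambda$,
$$\|v\|\le V:=c/\sqrt{\lambda t}\quad\text{on the support of }\rho_X. \tag{8}$$
By compactness, all balls of radius $\epsilon$ centered in the support have mass at least some $p(\epsilon)>0$. For a unit vector $w$, the function $g=\sqrt\lambda\,w^\top v$ is $B$-Lipschitz and has $Pg^2\le\lambda$. Its absolute value on the support is therefore at most $B\epsilon+\sqrt{\lambda/p(\epsilon)}$. Taking $\epsilon=c/((B+1)\sqrt t)$ and $\lambda\le\epsilon^2p(\epsilon)$ proves (8).

Replace $v$ by its projection onto the ball of radius $V$. This changes nothing on the support and does not increase $\operatorname{Lip}(v)$. Lemma B.1 now applies to $v\eta$ and, in the Frobenius norm, to $vv^\top/V$. In both cases $b\lesssim V$, $\sigma^2\lesssim\lambda^{-\alpha}$ and $D\lesssim\lambda^{-1/2}$. By (1), both deviations are at most
$$C\big(\lambda^r\sqrt t+V\lambda^{2r+\alpha}t+\lambda^r\big)\le C_1\lambda^r\sqrt t,$$
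where $C_1\ge1$ does not depend on $c$. So (7) yields
$$\|\Delta\|\le C_1\lambda^r\sqrt t\,(1+V\|\Delta\|)\le C_1\lambda^r\sqrt t+C_1c\|\Delta\|.$$
Choose $c=1/(2C_1)$. □

*Remark C.3.* Compactness is needed only at $r=1/2$. For $r>1/2$, the trivial bound $V=\kappa/\sqrt\lambda$ works as soon as $\lambda^{2r-1}t$ is below a constant.

### C.3. The proof of the main theorems

Under (1), and for small $\lambda$, the decomposition (3) and Lemmas B.2, C.1 and C.2 give
$$\|\widehat f_{M,\lambda}-f_\rho\|^2\lesssim\lambda^{2r}t$$
with probability at least $1-17e^{-t}=1-\delta$. Since $\lambda\asymp\lambda_n\to0$ and $t\asymp\log(2/\delta)$, it remains to choose $q$ satisfying (1).

**Case 1: exponential decay.** Take $q=\lceil(\log n)^{1/\gamma_0}/b_1\rceil$. Then $q/n\le(1+1/b_1)\lambda_n^{2r+\alpha}$ and $\tau(q)\le b_0/n\le b_0\lambda_n^{r+1/2}$.

**Case 2: polynomial decay.** Take $q=\lceil\lambda_n^{-(2r+1)/(2\gamma_1)}\rceil$. Then $\tau(q)\le b_2\lambda_n^{r+1/2}$. Since $1/n=\lambda_n^{2r+\alpha+(2r+1)/(2\gamma_1)}$, we also have $q/n\le2\lambda_n^{2r+\alpha}$.

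This proves Theorems 4.2 and 4.3. □

## D. Proof of Corollary 4.6

We use the following result.

**Lemma D.1** (Minsker, 2017, Theorem 3.1 and Section 3.2)**.** *Let $A_j$ be independent, centered, self-adjoint Hilbert–Schmidt operators on a separable Hilbert space, with $\|A_j\|\le N$. Put $Q=\sum_jEA_j^2$. If $x>0$ and $x^2\ge\|Q\|+Nx/3$, then*
$$P\Big(\Big\|\sum_jA_j\Big\|>x\Big)\le14\,\frac{\operatorname{Tr}Q}{\|Q\|}\exp\Big(-\frac{x^2/2}{\|Q\|+Nx/3}\Big).$$

Now $|\psi_\omega|^2\le N:=c_1\lambda^{-\beta}$ and $t/M\le\lambda^{s_\beta}\le\lambda^\beta$. Apart from $M\ge t$, the size of $M$ was used in three places.

*The trace bound in Lemma B.2.* The same proof applies with $b=N$ and $\sigma^2=N\mathcal N(\lambda)$.

*The bound (6).* With $\nu=\lambda^{\beta-\alpha}$ and $N$ in place of $\kappa^2/\lambda$, (5) becomes $E|\xi|^2\lesssim\lambda^{2r-1-s_\beta}$. Hölder's inequality in the eigenbasis of $L$ bounds the absolute value of $\langle\psi_\omega,u\rangle$ by
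$$R\|(L+\lambda)^{r-1}\psi_\omega\|\le R\kappa^{2r-1}|\psi_\omega|^{2-2r}.$$
Hence $|\xi|\lesssim\lambda^{-\beta(3/2-r)}$. The bound (6) follows because
$$s_\beta-\beta(\tfrac32-r)=(r-\tfrac12)(2+2\alpha-\beta)\ge r-\tfrac12 .$$

*Lemma B.3.* Let $g_j=(L+\lambda)^{-1/2}\psi_{\omega_j}$. On $L^2(\rho_X)\oplus\mathbb R$, put $A_j=(g_j\otimes g_j-E[g_j\otimes g_j])\oplus(\pm\sqrt N)$, with independent fair signs. Then $\|A_j\|\le N$, $\|Q\|=MN$ and $\operatorname{Tr}Q\le MN(1+\mathcal N(\lambda))$. Lemma D.1 with $x=M/2$ gives $L_M+\lambda\succeq(L+\lambda)/2$, except with probability
$$14(1+\mathcal N(\lambda))\,e^{-M/(10N)}\le e^{-t}.$$
The last step uses $\mathcal N(\lambda)\lesssim n$ and $M\ge CN\log(n/\delta)$. On this event, $|h|_M\le\sqrt2\,|h|$ for every $h$.

The rest of the proof is unchanged. □

## E. Proof of Proposition 4.4

The example repeats the same noisy observation for about $(\log n)^{1/\gamma_0}$ steps, on a spatial scale that Lipschitz functions barely detect. Constants in this section may depend on $\gamma_0$.

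**The process.** Use levels $m=0$ and $m=2^l$ for $l\ge1$, with probabilities $p_0=1/2$ and $p_{2^l}=1/(2l(l+1))$. Level $m$ has $2^m$ sites:
$$\Omega_0=\{1\},\qquad \Omega_m=\{\pm(2^{-m}+j4^{-m}):1\le j\le2^{m-1}\}\subset\mathcal X=[-1,1].$$
For each $m>0$, cut time into blocks of length $q_m=\lceil m^{1/\gamma_0}\rceil$, with a uniformly random offset. Let $W_{i,m}$ be constant on each block, with independent values uniform on $\Omega_m$. Let $I_i$ be i.i.d. levels and $\varepsilon_i$ i.i.d. fair signs. All these choices are independent. Set
$$Z_i=(1,1)\ \text{ if }I_i=0,\qquad Z_i=(\varepsilon_iW_{i,I_i},\ \varepsilon_i)\ \text{ otherwise}.$$
This process is stationary, and each $a\in\Omega_m$ has mass $\pi_a=p_m2^{-m}$. By symmetry, $f_\rho$ is the indicator of $\{1\}$.

Resample $W_{i+k,m}$ at all levels with $q_m>k$. This makes $Z_{i+k}$ independent of $\mathcal F_i$ and preserves its law. These levels have $m>k^{\gamma_0}$, so $Z_{i+k}$ moves by at most $3\cdot2^{-k^{\gamma_0}}$. Hence $\tau(k)\le3\cdot2^{-k^{\gamma_0}}$.

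**The features.** Let $\Omega=\bigcup_m\Omega_m$ and $\pi=\rho_X$. Take a smooth $\chi$ supported in $(-1/2,1/2)$ with $0\le\chi\le1=\chi(0)$, and put
$$\psi(x,a)=4^{-m}\chi(4^m(x-a)),\qquad a\in\Omega_m.$$
Both $\psi$ and $\partial_x\psi$ are bounded, and $\psi(\cdot,a)$ vanishes at all other sites. So $L$ is diagonal, with eigenvalue $\mu_m=16^{-m}\pi_a^2=p_m^22^{-6m}$ at each site of level $m$. It follows that
$$\mathcal N(\lambda)\le\sum_m2^m\min(1,2^{-6m}/\lambda)\lesssim\lambda^{-1/6}.$$
As $f_\rho$ is an eigenfunction, Assumption 2.2 holds with $r=1$.

**The estimator.** Let $N_a$ and $M_a$ count the inputs and the features equal to $a\in\Omega_m$, and let $H_a=\sum_{i\le n}Y_i\mathbf 1\{X_i=a\}$. The ridge problem separates over sites, and
$$\widehat f_{M,\lambda}(a)=\frac{H_a}{N_a+n\lambda16^mM/M_a},$$
with value $0$ if $M_a=0$. In particular $\widehat f_{M,\lambda}(1)\le1/(1+\lambda)$, so that always
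$$\|\widehat f_{M,\lambda}-f_\rho\|^2\ge\min(\lambda,1)^2/8. \tag{9}$$

**The lower bound.** Fix a large level $m$, and put $q=q_m$ and $n=q2^{13m}$. We show that the squared error is $\gtrsim p_m^42^{-12m}$ with probability at least $1/64$. This suffices, because $m\asymp\log n$, $p_m\asymp(\log\log n)^{-2}$ and $2^{-12m}=(q/n)^{12/13}$.

If $\lambda\ge\mu_m$, the bound follows from (9). Suppose $\lambda<\mu_m$, fix $a\in\Omega_m$, and condition on the offset of level $m$. The contributions of the blocks to $H_a$ are independent, symmetric and bounded by $q$. There are at least $n/(2q)$ full blocks. With probability $2^{-m}$ a full block has $W_{\cdot,m}=a$, and its contribution is then $\operatorname{Bin}(q,p_m/2)$. Therefore
$$EH_a^2\ge q^2p_m^22^{12m}/8\ge q^2,\qquad EH_a^4\le3(EH_a^2)^2+q^2EH_a^2\le4(EH_a^2)^2 .$$
By the Paley–Zygmund inequality, $H_a^2\ge q^2p_m^22^{12m}/16$ with probability at least $1/16$.

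Markov's inequality gives $P(N_a>64n\pi_a)\le1/64$. Since $M\ge\sqrt n$, Chebyshev's inequality gives $P(M_a<M\pi_a/2)\le1/64$ for large $m$. Outside these two events, the denominator of $\widehat f_{M,\lambda}(a)$ is at most $66n\pi_a=66\,qp_m2^{12m}$. Thus $\widehat f_{M,\lambda}(a)^2\gtrsim2^{-12m}$ with probability at least $1/32$.

The fraction of sites of $\Omega_m$ at which this holds has mean at least $1/32$. It is therefore at least $1/64$ with probability at least $1/64$. Since $f_\rho=0$ on $\Omega_m$, which has mass $p_m$, the squared error is then $\gtrsim p_m2^{-12m}$. □
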